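# Shorter Proofs and Fewer Bits for Distributed Optimization with Smoothness-Aware Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient compression becomes more effective when it is adapted to the smoothness matrices of the local losses. Wang, Safaryan and Richtárik (2022) proved that, for sufficiently non-uniform matrices, smoothness-aware block quantization on $n$ nodes improves the communication guarantees of DCGD and DIANA by a factor of order $n$. We give a short, self-contained proof of this theorem, of the convergence results beneath it, and of its counterpart for varying quantization steps. One trace inequality lets us treat both methods together, and one rounding lemma controls the noise and the message length of both quantizers. The argument needs no Elias coding, no assumption on code lengths and no solution of auxiliary optimization problems. It also extends the block result from $n=O(\sqrt d)$ to all $n\le d$, where $d$ is the dimension, and removes an additive term from the DIANA+ bounds.

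## 1 Introduction

When training data are spread over many machines, exchanging gradients can take longer than computing them. Compression shortens each message but adds noise, which increases the number of rounds. A communication guarantee has to account for both effects.

**1.1. Distributed training.** The problem under study is

$$\min_{x\in\mathbb R^d} f(x)+R(x),\qquad f=\frac1n\sum_{i=1}^n f_i, \tag{1}$$

where node $i$ holds $f_i$ and the regularizer $R$ is proper, closed and convex. Compressed methods for such problems include QSGD (Alistarh et al., 2017), DCGD (Khirirat et al., 2018) and the variance-reduced method DIANA (Mishchenko et al., 2019; Horváth et al., 2019). Unified analyses appear in Gorbunov et al. (2020), Condat and Richtárik (2022) and Gorbunov (2023).

**1.2. From matrix smoothness to quantization.** For $\mathbf M\succeq0$, write $\|z\|_{\mathbf M}^2=z^\top\mathbf Mz$. Let $\mathbf M^\dagger$ be the pseudoinverse and $\mathbf M^{\dagger/2}$ its square root.

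**Definition 1 (Matrix smoothness).** A differentiable function $\phi$ is $\mathbf M$-smooth if $\phi(x+z)\le\phi(x)+\langle\nabla\phi(x),z\rangle+\frac12\|z\|_{\mathbf M}^2$ for all $x,z$.

Safaryan et al. (2021) built such matrices into sparsification and obtained the methods DCGD+ and DIANA+. Wang et al. (2022) extended both methods to all unbiased compressors and designed two quantizers for them. We refer to their six theorems as W1–W6. The headline result is the factor-$n$ saving from block quantization (W3 and W4).

Theirs is the only proof of that result known to us. It verifies the hypotheses of Gorbunov et al. (2020) for each method, bounds the variance of each quantizer, and solves a tuning problem for each of the four combinations. Message lengths come from Elias coding for one quantizer and from an assumption for the other.

**Table 1.** Communication guarantees when the parameters $\nu,\nu_1$ of Section 3.3 are $O(1)$. Here $\kappa=L_{\max}/\mu$, logarithms are omitted, and DCGD and DCGD+ are in the interpolation regime.

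| Setting | DCGD(+) | DIANA(+) | Reference |
|---|---|---|---|
| Original methods | $d\kappa$ | $nd+d\kappa$ | Section 3.3 |
| $n$ blocks, original budget | $d\kappa/n$ | $d\kappa/n$ | Theorem 3 |
| $n$ blocks, reduced budget | $\sqrt{d/n}\,\kappa$ | $\sqrt{d/n}\,\kappa$ | Theorem 3 |
| Varying steps, original budget | $d\kappa/\min(n,d)$ | $d\kappa/\min(n,d)$ | Theorem 4 |
| Varying steps, reduced budget | $\kappa$ | $\kappa$ | Theorem 4 |

*The four combinations lead to nearly the same saving. We show that one elementary argument accounts for all of them.*

## 2 Summary of Contributions

**2.1. One trace inequality for both methods.** The extra term in the complexity of DIANA+ acts like an addition of $n\mu\mathbf I$ to each smoothness matrix. In the regime of the theorem, strong convexity forces this addition to change the bound on the trace by only a constant factor (Lemma 1). DIANA+ therefore needs no separate quantization analysis. Trace-dependent rates are familiar from coordinate descent (Richtárik and Takáč, 2016) and from compression by random projection (Yue et al., 2023).

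**2.2. Block quantization without solving for the steps.** We keep the quantization steps of Wang et al., but never compute their normalizing constant. One estimate of the budget equation bounds it by a trace. This replaces two quadratic equations and the term-by-term estimates of their coefficients.

**2.3. One lemma for noise and message length.** Lemma 2 covers both quantizers. Its two Cauchy–Schwarz estimates follow calculations of Alistarh et al. (2017) and Wang et al. (2022), the latter adapting Albasyoni et al. (2020). We send each message as a list of signed coordinates with repetitions, as in the cross-polytope scheme of Gandikota et al. (2019). Its expected length then follows from linearity of expectation.

**2.4. A single convergence calculation.** We derive W1 and W2, with their original step sizes, from one inequality. This part condenses the known argument. The potential function is of the usual DIANA type, and the comparison of the shift update with a coin flip reflects the link to loopless SVRG (Kovalev et al., 2019; Condat and Richtárik, 2022). The only outside facts we use are two classical properties of the proximal map.

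## 3 Smoothness-Aware Methods with General Compressors

**Assumption 1 (Matrix smoothness).** Each $f_i$ is convex, bounded below and $\mathbf L_i$-smooth, and $f$ is $\mathbf L$-smooth. Put $L=\lambda_{\max}(\mathbf L)$.

**Assumption 2 (Strong convexity).** For some $\mu>0$ and all $x,z$, we have $f(x+z)\ge f(x)+\langle\nabla f(x),z\rangle+\frac\mu2\|z\|^2$.

Let $x^*$ solve (1). Node $i$ has a random compressor $\mathcal C_i$ satisfying $\mathbb E\,\mathcal C_i(x)=x$ and $\mathbb E\|\mathcal C_i(x)-x\|^2\le\omega_i\|x\|^2$. Following Wang et al., define

$$\mathcal L(\mathcal C,\mathbf M)=\inf\{t\ge0:\ \mathbb E\|\mathcal C(x)-x\|_{\mathbf M}^2\le t\|x\|^2\ \text{ for all }x\}.$$

Put $\mathcal L_i=\mathcal L(\mathcal C_i,\mathbf L_i)$, $\mathcal L_{\max}=\max_i\mathcal L_i$ and $\omega_{\max}=\max_i\omega_i$.

Both methods are instances of the following iteration. The shifts start at $u_i^0\in\operatorname{range}\mathbf L_i$, and the copies $\mathcal C_i^k$ of $\mathcal C_i$ are independent across nodes and rounds.

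$$\begin{aligned}
\Delta_i^k&=\mathcal C_i^k\big(\mathbf L_i^{\dagger/2}(\nabla f_i(x^k)-u_i^k)\big), & u_i^{k+1}&=u_i^k+\alpha\mathbf L_i^{1/2}\Delta_i^k,\\
g^k&=\frac1n\sum_i\big(u_i^k+\mathbf L_i^{1/2}\Delta_i^k\big), & x^{k+1}&=\operatorname{prox}_{\gamma R}(x^k-\gamma g^k).
\end{aligned}\tag{2}$$

Node $i$ transmits only $\Delta_i^k$.

**3.1. DCGD+ with unbiased compression.** This is the case $\alpha=0$ and $u_i^0=0$.

**Theorem 1 (W1).** *Under Assumptions 1 and 2, if $0<\gamma\le(L+2\mathcal L_{\max}/n)^{-1}$, then DCGD+ satisfies*

$$\mathbb E\|x^k-x^*\|^2\le(1-\gamma\mu)^k\|x^0-x^*\|^2+\frac{2\gamma\sigma_+^*}{\mu n},\qquad \sigma_+^*=\frac1n\sum_i\mathcal L_i\|\nabla f_i(x^*)\|_{\mathbf L_i^\dagger}^2.$$

The last term vanishes in the *interpolation regime*, where $\nabla f_i(x^*)=0$ for every $i$. All complexity statements about DCGD+ refer to this regime.

**3.2. DIANA+ with unbiased compression.** Taking $\alpha>0$ gives exact convergence without interpolation.

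**Theorem 2 (W2).** *Under Assumptions 1 and 2, let $0<\gamma\le(L+6\mathcal L_{\max}/n)^{-1}$ and $0<\alpha\le(1+\omega_{\max})^{-1}$. Then $\mathbb E\Psi^k\le(1-\min\{\gamma\mu,\alpha/2\})^k\Psi^0$, where*

$$\Psi^k=\|x^k-x^*\|^2+\frac{4\gamma^2}{\alpha n^2}\sum_i\mathcal L_i\|u_i^k-\nabla f_i(x^*)\|_{\mathbf L_i^\dagger}^2.$$

From now on, take the largest permitted step sizes. Each method then reduces its error bound by a factor $\varepsilon$ in $O(K\log\frac1\varepsilon)$ rounds, where

$$K=\frac L\mu+\frac{\mathcal L_{\max}+\lambda\omega_{\max}}{n\mu},\qquad
\lambda=\begin{cases}0&\text{for DCGD+},\\ n\mu&\text{for DIANA+}.\end{cases}\tag{3}$$

**3.3. Baselines and the trace inequality.** Let $L_i=\lambda_{\max}(\mathbf L_i)>0$, $L_{\max}=\max_iL_i$ and $\kappa=L_{\max}/\mu$. Up to logarithms, the baselines of Wang et al. for standard quantization are $d\kappa$ bits for DCGD and $nd+d\kappa$ bits for DIANA. Savings are measured against these guarantees, in terms of

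$$\nu=\frac{\sum_iL_i}{L_{\max}},\qquad \nu_1=\max_i\frac{\operatorname{tr}\mathbf L_i}{\max_j\mathbf L_{i;j}},$$

where $\mathbf L_{i;j}$ is the $j$th diagonal entry of $\mathbf L_i$. As in their paper, we take $\mathbf L\preceq\frac1n\sum_i\mathbf L_i$. The average itself is always a valid choice.

**Lemma 1 (Trace inequality).** *With $\tau=\nu_1L_{\max}$,*

$$L\le\frac{\nu L_{\max}}n,\qquad \operatorname{tr}\mathbf L_i\le\tau,\qquad n\mu d\le\nu\tau.$$

## 4 Block Quantization

The next definition includes both quantizers of Wang et al.

**Definition 2 (Randomized rounding).** Partition the coordinates into blocks $I_1,\dots,I_B$ of sizes $d_1,\dots,d_B$, and fix steps $h_1,\dots,h_d>0$. Let $x^l$ be the restriction of $x$ to $I_l$. Zero blocks are left unchanged. For $j$ in a nonzero block $I_l$, set

$$t_j=h_j\|x^l\|,\qquad \mathcal Q(x)_j=\operatorname{sign}(x_j)\,t_jN_j.$$

Here the $N_j$ are independent, and $N_j$ rounds $|x_j|/t_j$ up or down to an integer so that $\mathbb EN_j=|x_j|/t_j$.

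To transmit $\mathcal Q(x)$, send $N_j$ copies of the *record* $(j,\operatorname{sign}x_j,\|x^l\|)$ for each $j$. For each record, the server adds $\operatorname{sign}(x_j)h_j\|x^l\|$ to coordinate $j$. A node with no records stays silent.

Like Wang et al., we count uplink traffic during the iterations and treat a norm as one floating point number of constant length. A record therefore has $O(\log 2d)$ bits. The notation $\widetilde O$ hides this logarithm, as their block encoding bound also does.

**Lemma 2 (Noise and length).** *The operator $\mathcal Q$ is unbiased. For every $\mathbf M\succeq0$ and every input,*

$$\mathcal L(\mathcal Q,\mathbf M)\le\max_l\Big(\sum_{j\in I_l}\mathbf M_{jj}^2h_j^2\Big)^{1/2},\qquad
\mathbb E[\text{number of records}]\le\sum_l\Big(\sum_{j\in I_l}h_j^{-2}\Big)^{1/2}.$$

When node $i$ uses $\mathcal Q$, we take $\omega_i=\mathcal L(\mathcal Q,\mathbf I)$.

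**4.1. DCGD+ and DIANA+ with block quantization.** Fix a budget $\beta=B+m$ with $m>0$. Node $i$ uses a common step $\eta_l$ on block $I_l$, given by

$$\eta_l=\frac{\delta}{w_l},\qquad w_l=\Big(\sum_{j\in I_l}\mathbf L_{i;j}^2\Big)^{1/2}+\lambda\sqrt{d_l},\qquad
\sum_l\Big(\frac1{\eta_l^2}+\frac{\sqrt{d_l}}{\eta_l}\Big)=m.\tag{4}$$

The last equation determines $\delta>0$, since its left side decreases continuously from $\infty$ to $0$ as $\delta$ grows. For the two values of $\lambda$ in (3), these are exactly the steps in W3 and W4.

A weight can vanish only if $\lambda=0$ and the corresponding rows of $\mathbf L_i$ vanish. Those coordinates are zero in every vector that node $i$ compresses. Here and in Section 5, they are left unquantized, are never sent, and are omitted from the sums.

**Theorem 3 (Main theorem; W3 and W4).** *Let Assumptions 1 and 2 hold, and put $d_{\max}=\max_ld_l$. With the steps (4), each message of either method has at most $m$ records in expectation, and*

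$$K\le\frac\kappa n\left(\nu+2\nu_1(1+\nu)\,\frac{\sqrt m+\sqrt{d_{\max}}}{m}\right).\tag{5}$$

*In particular, suppose that $\nu,\nu_1=O(1)$, $B=n\le d$, $d_{\max}=O(d/n)$ and $m=\Omega(\sqrt{d/n})$. Then both methods need $O(\frac\kappa n\log\frac1\varepsilon)$ rounds and $\widetilde O(m\kappa\log\frac1\varepsilon)$ bits in expectation. For $m=d/n$, the budget used by Wang et al., the total is*

$$\widetilde O\Big(\frac dn\,\frac{L_{\max}}\mu\log\frac1\varepsilon\Big),$$

*which improves on the baselines by a factor of order $n$.*

Wang et al. charge $\beta=n+m$ per message because they send every block norm. Under their hypothesis $n=O(\sqrt d)$, the choice $m=d/n$ gives $\beta=O(d/n)$. The factor-$n$ saving therefore follows from (5) under their accounting too.

**4.2. The bound displayed for DIANA+.** Besides the factor-$n$ saving, W4 displays the stronger total $(nd+\sqrt{d/n}\,\kappa)\log\frac1\varepsilon$. Its published proof yields only $(nd+d\kappa/n)\log\frac1\varepsilon$.

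Theorem 3 does give the stronger total, with our encoding and $m=\sqrt{d/n}$. This choice respects the condition $\beta=O(d/n)$ of W4 when $n=O(\sqrt d)$. A change of encoding is necessary:

**Proposition 1.** *If every node sends all $n$ block norms in every round, the bound $(nd+\sqrt{d/n}\,\kappa)\log\frac1\varepsilon$ for DIANA+ can fail by a factor of order $\sqrt n$, even when $d=n^2$ and $\nu,\nu_1\le2$.*

## 5 Quantization with Varying Steps

Now take a single block and a budget $\beta>0$. Node $i$ uses

$$h_j=\frac1\beta\sqrt{\frac W{w_j}},\qquad w_j=\sqrt{\mathbf L_{i;j}^2+\lambda^2},\qquad W=\sum_jw_j.\tag{6}$$

For the two values of $\lambda$, these are the steps in W5 and W6.

**Theorem 4 (W5 and W6).** *Let Assumptions 1 and 2 hold. With the steps (6), each message has at most $\beta$ records in expectation, and*

$$K\le\frac{\nu\kappa}n+\frac{\nu_1\kappa}{\beta n}\quad\text{for DCGD+},\qquad
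K\le\frac{\sqrt2\,d}\beta+\frac{\nu\kappa}n+\frac{\sqrt2\,\nu_1\kappa}{\beta n}\quad\text{for DIANA+}.$$

*If $\nu,\nu_1=O(1)$, both methods need $\widetilde O((1+\beta)\kappa\log\frac1\varepsilon)$ bits in expectation. The saving over the baselines is of order $\min(n,d)$ for $\beta=d/n$, and of order $d$ for $\beta=1$.*

Wang et al. assume that such a message fits in $O(\beta)$ bits. Under that assumption, the same bounds on $K$ give $O$ in place of $\widetilde O$.

# Appendix

## A Conclusions and Limitations

The savings have a common source: the noise of the tuned quantizers is controlled by a trace, and the hypotheses make that trace $O(L_{\max})$ for both methods. The results have three limitations.

- As in Wang et al., a saving is a ratio of upper bounds. No lower bound for the original methods is claimed.
- Bit counts are expectations. They ignore floating point error and the one-time transfer of the matrices and steps.
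- By Lemma 1, the regime $\nu,\nu_1=O(1)$ forces $\kappa=\Omega(nd)$, so it contains only ill-conditioned problems.

## B Proofs for Section 3: General Compressors

We use two classical facts (Moreau, 1965): the map $\operatorname{prox}_{\gamma R}$ is $1$-Lipschitz, and the optimality condition for (1) reads $x^*=\operatorname{prox}_{\gamma R}(x^*-\gamma\nabla f(x^*))$.

The following gradient bound is also known (Nesterov, 2004, for scalars; Hanzely and Richtárik, 2019, for matrices). We include its proof.

**Lemma 3.** *If $\psi\ge0$ is $\mathbf M$-smooth, then $\nabla\psi(x)\in\operatorname{range}\mathbf M$ and $\|\nabla\psi(x)\|_{\mathbf M^\dagger}^2\le2\psi(x)$.*

*Proof.* For every $z$, we have $0\le\psi(x)+\langle\nabla\psi(x),z\rangle+\frac12\|z\|_{\mathbf M}^2$. Letting $z$ range over $\ker\mathbf M$ shows that $\nabla\psi(x)\perp\ker\mathbf M$. Taking $z=-\mathbf M^\dagger\nabla\psi(x)$ gives the inequality. ∎

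### B.1 Proof of Theorems 1 and 2: DCGD+ and DIANA+

Condition on the past at round $k$. Drop the index $k$, and mark the next round by a superscript $+$. Put $r=\|x-x^*\|^2$, $\ell=\mathcal L_{\max}/n$, $G=\nabla f(x)-\nabla f(x^*)$, and

$$a_i=\nabla f_i(x)-\nabla f_i(x^*),\qquad b_i=u_i-\nabla f_i(x^*).$$

For tuples $z=(z_1,\dots,z_n)$, use the Euclidean seminorm $\|z\|_\diamond^2=n^{-2}\sum_i\mathcal L_i\|z_i\|_{\mathbf L_i^\dagger}^2$.

*Gradients.* The functions $D_i(x)=f_i(x)-f_i(x^*)-\langle\nabla f_i(x^*),x-x^*\rangle$ are nonnegative and $\mathbf L_i$-smooth. Their average $D$ is $L\mathbf I$-smooth. Lemma 3 gives the first two inequalities below, and Assumption 2 with $z=x^*-x$ gives the third:

$$\|a\|_\diamond^2\le2\ell D,\qquad \|G\|^2\le2LD,\qquad \langle G,x-x^*\rangle\ge D+\tfrac\mu2r.\tag{7}$$

*Noise.* Lemma 3 applied to $f_i-\inf f_i$ puts all gradients of $f_i$ in $\operatorname{range}\mathbf L_i$. By (2), the shift $u_i$ stays there too. With $y_i=\mathbf L_i^{\dagger/2}(a_i-b_i)$, it follows that

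$$\mathbf L_i^{1/2}\Delta_i=a_i-b_i+\xi_i,\qquad \xi_i=\mathbf L_i^{1/2}(\mathcal C_i(y_i)-y_i).$$

The $\xi_i$ are independent and centered. By definition, $\mathbb E\|\xi_i\|^2\le\mathcal L_i\|y_i\|^2$. Also $\mathbb E\|\xi_i\|_{\mathbf L_i^\dagger}^2\le\omega_i\|y_i\|^2$, because $\mathbf L_i^{1/2}\mathbf L_i^\dagger\mathbf L_i^{1/2}$ is an orthogonal projection. Since $g=\nabla f(x)+\frac1n\sum_i\xi_i$,

$$\mathbb E\|g-\nabla f(x)\|^2\le\|a-b\|_\diamond^2,\qquad \mathbb E\|\xi\|_\diamond^2\le\omega_{\max}\|a-b\|_\diamond^2.\tag{8}$$

*One step.* Suppose $\gamma(L+c\ell)\le1$ with $c\in\{2,6\}$. The two proximal facts, (7) and (8) give

$$\begin{aligned}
\mathbb Er^+&\le\|x-x^*-\gamma G\|^2+\gamma^2\|a-b\|_\diamond^2\\
&\le(1-\gamma\mu)r-2\gamma(1-\gamma L)D+2\gamma^2\|a\|_\diamond^2+2\gamma^2\|b\|_\diamond^2\\
&\le(1-\gamma\mu)r-(c-2)\gamma^2\|a\|_\diamond^2+2\gamma^2\|b\|_\diamond^2.
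\end{aligned}\tag{9}$$

The last line uses $2\gamma(1-\gamma L)D\ge2c\gamma^2\ell D\ge c\gamma^2\|a\|_\diamond^2$. Note also that $\gamma\mu\le\mu/L\le1$.

*DCGD+.* Here $c=2$, and $\|b\|_\diamond^2=\sigma_+^*/n$ in every round. Iterating (9) and summing the geometric series proves Theorem 1.

*DIANA+.* Here $b^+=(1-\alpha)b+\alpha a+\alpha\xi$. Compare $b^+$ with a coin that returns $a$ with probability $\alpha$ and $b$ otherwise. The means agree. By (8) and $\alpha\omega_{\max}\le1-\alpha$, the variance of $b^+$ is at most $\alpha(1-\alpha)\|a-b\|_\diamond^2$, which is the variance of the coin. The second moments are therefore ordered in the same way:

$$\mathbb E\|b^+\|_\diamond^2\le(1-\alpha)\|b\|_\diamond^2+\alpha\|a\|_\diamond^2.$$

Add $4\gamma^2/\alpha$ times this inequality to (9) with $c=6$. The terms in $a$ cancel, leaving

$$\mathbb E\Psi^+\le(1-\gamma\mu)r+\Big(1-\frac\alpha2\Big)\frac{4\gamma^2}\alpha\|b\|_\diamond^2.$$

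Iterating proves Theorem 2. ∎

### B.2 Proof of Lemma 1: the trace inequality

Diagonal entries of $\mathbf L_i$ are at most $L_i$, so $\operatorname{tr}\mathbf L_i\le\nu_1L_i\le\tau$. Comparing Assumptions 1 and 2 gives $n\mu\mathbf I\preceq n\mathbf L\preceq\sum_i\mathbf L_i$. Taking largest eigenvalues yields $nL\le\sum_iL_i=\nu L_{\max}$. Taking traces yields $n\mu d\le\nu_1\sum_iL_i=\nu\tau$. ∎

## C Proofs for Section 4: Block Quantization

### C.1 Proof of Lemma 2: noise and length

Unbiasedness holds by construction. If $p$ is the fractional part of $|x_j|/t_j$, then $\operatorname{Var}N_j=p(1-p)\le|x_j|/t_j$. Hence $\operatorname{Var}\mathcal Q(x)_j\le t_j|x_j|$. The coordinate errors are independent and centered. Summing over nonzero blocks,

$$\mathbb E\|\mathcal Q(x)-x\|_{\mathbf M}^2\le\sum_l\|x^l\|\sum_{j\in I_l}\mathbf M_{jj}h_j|x_j|,\qquad
\mathbb E\sum_jN_j=\sum_l\frac1{\|x^l\|}\sum_{j\in I_l}\frac{|x_j|}{h_j}.$$

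Apply Cauchy–Schwarz to each inner sum, and use $\sum_l\|x^l\|^2=\|x\|^2$. ∎

### C.2 Proof of Theorem 3: both methods with block quantization

Fix a node $i$. By Lemma 2 and (4), we have $\mathcal L_i\le\delta$ and $\lambda\omega_i\le\delta$, and the expected number of records is at most $\sum_l\sqrt{d_l}/\eta_l\le m$.

It remains to bound $\delta$. Lemma 1 gives $\sum_lw_l\le\operatorname{tr}\mathbf L_i+\lambda d\le(1+\nu)\tau$. The budget equation forces $1/\eta_l\le\sqrt m$, so

$$m=\sum_l\Big(\frac1{\eta_l}+\sqrt{d_l}\Big)\frac{w_l}\delta\le\big(\sqrt m+\sqrt{d_{\max}}\big)\frac{(1+\nu)\tau}\delta.$$

The resulting bound on $\delta$ is the same for all nodes. Inserting it and $L/\mu\le\nu\kappa/n$ into (3) gives (5).

Under the additional hypotheses, the bracket in (5) is $O(1)$. Each round uses at most $nm$ records in expectation, which gives the stated totals. ∎

### C.3 Proof of Proposition 1: the cost of sending every norm

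Let $n\ge2$, $d=n^2$, $R=0$ and $f_i(x)=\frac12x^\top\mathbf L_ix$, where

$$\mathbf L_1=\operatorname{Diag}(n^3,1,\dots,1),\qquad \mathbf L_i=\operatorname{Diag}(n^2,1,\dots,1)\quad(i\ge2).$$

Then $x^*=0$, $\mu=1$, $\kappa=n^3$, $\nu,\nu_1\le2$ and $\gamma\le1/L\le n^{-2}$. Start from the second coordinate vector with zero shifts, so that $\Psi^0=1$.

Unbiasedness gives $\mathbb Ex^k=(1-\gamma)^kx^0$. By Jensen's inequality, $\mathbb E\|x^k\|^2\le\frac14$ requires $1-k\gamma\le(1-\gamma)^k\le\frac12$, and hence $k\ge n^2/2$. Sending $n^2$ norms per round then costs at least $n^4/2$ bits. In contrast, $nd+\sqrt{d/n}\,\kappa=n^3+n^{7/2}$. ∎

## D Proofs for Section 5: Varying Steps

### D.1 Proof of Theorem 4: both methods with varying steps

The steps (6) satisfy $\sum_jh_j^{-2}=\beta^2$, so Lemma 2 gives the bound on the number of records. For any $\mathbf M\succeq0$ with $\mathbf M_{jj}\le w_j$ for all $j$, it also gives

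$$\mathcal L(\mathcal Q,\mathbf M)\le\frac1\beta\Big(W\sum_j\frac{\mathbf M_{jj}^2}{w_j}\Big)^{1/2}\le\frac{\sqrt{W\operatorname{tr}\mathbf M}}\beta.$$

Apply this to $\mathbf M=\mathbf L_i$ and to $\mathbf M=\lambda\mathbf I$. Since $W\le\tau+\lambda d$ at every node,

$$\mathcal L_{\max}+\lambda\omega_{\max}\le\frac{\sqrt{\tau+\lambda d}\,\big(\sqrt\tau+\sqrt{\lambda d}\big)}\beta.$$

The right side equals $\tau/\beta$ when $\lambda=0$, and is always at most $\sqrt2(\tau+\lambda d)/\beta$. Together with (3) and $L/\mu\le\nu\kappa/n$, this gives both bounds on $K$.

Finally, Lemma 1 gives $d\le\nu\nu_1\kappa/n$. If $\nu,\nu_1=O(1)$, both methods therefore have $K=O((1+1/\beta)\kappa/n)$. Each round uses at most $n\beta$ records in expectation, which gives the stated total. ∎
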